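# Bandits over Unknown Covariate-Shifts and Unknown Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Suk and Kpotufe (2021) showed that a contextual bandit can profit from the rounds before a covariate shift without knowing when the shift occurs or how large it is. Their theorem needs Lipschitz rewards and a known Lipschitz constant. We remove both requirements. One policy handles Hölder rewards of unknown exponent $\beta\le1$ and unknown constant, with no self-similarity or density condition. We bound its regret after the shift and prove that both exponents in the bound are optimal.

This yields a sharp threshold. For target dimension $d$ and margin exponent $\alpha$, one policy can be minimax up to logarithms for every smoothness and every shift if and only if $\alpha\le d-1$. For $d-1<\alpha\le d$, adaptation is possible without shifts and impossible with them.

## 1. Introduction

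A contextual bandit observes a context, such as a patient record, chooses an action, and sees the reward of that action only. Over a long deployment the population may change while the effect of each action on a given patient stays the same. This is *covariate shift*. The rounds before the change remain informative, and a good policy should use them.

Suk and Kpotufe (2021, Theorem 1) quantified this benefit. Suppose that $n_P$ contexts from $P$ are followed by $n_Q$ contexts from $Q$. With $K$ arms, their regret over the last $n_Q$ rounds is, up to logarithms and an additive term of order $K$,

$$
n_Q\min\Big\{(K/n_P)^{\frac{1+\alpha}{2+\alpha+d+\gamma}},\ (K/n_Q)^{\frac{1+\alpha}{2+\alpha+d}}\Big\}. \tag{1}
$$

Here $\alpha$ is the margin exponent, $d$ is the dimension of $Q$, and $\gamma$ measures the shift. Their policy needs none of $n_P,\alpha,d,\gamma$. It does need a valid Lipschitz constant. Its eliminations are permanent, so an optimistic value can remove the best arm for good.

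**Algorithmic and Statistical Goals.** We ask what remains of (1) when smoothness is also unknown. Theorem 1 gives a bound that holds simultaneously over Hölder classes and contains (1) as a special case. Theorem 2 shows that its exponents cannot be improved. In the case $\alpha=0$, a policy that knows only the number of arms and a bound on the horizon is minimax, up to logarithms, for every smoothness, dimension, change point and size of shift.

**Why the shift matters.** A bound on total regret does not give a bound like (1). It allows the policy to remain wrong on a region that is rare under $P$, and $Q$ may concentrate on that region. It also allows bursts of exploration when the policy revises its estimate of smoothness, and the shift may occur during a burst. We therefore control the regret of each round. The main tool is a learner whose estimates become *permanently* correct after few visits to each cell, at a scale it does not know (Lemma 1).

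**Other Related Work.** The closest result is that of Cai, Cai and Li (2024), who note that Suk and Kpotufe leave smoothness adaptation open. They adapt to smoothness when the source data are given offline, so that the change point is known. They assume a nearly uniform target distribution and *self-similar* rewards. Without shifts, self-similarity was used by Qian and Yang (2016) and by Gur, Momeni and Wager (2022). The latter also show that adaptation can fail without it. Our rates for known smoothness are the classification rates of Audibert and Tsybakov (2007) and Kpotufe and Martinet (2021). Work on model selection, such as Foster, Krishnamurthy and Luo (2019), concerns total regret.

We borrow several ideas.

- Comparing estimates across scales goes back to Lepski (1991).
- Elimination in layers with separate samples is from Auer (2002).
- Our random audits are modelled on replays in non-stationary bandits (Auer, Gajane and Ortner, 2019; Chen et al., 2019; Suk and Kpotufe, 2023). Nguyen, Gaucher and Vernade (2025) use replays at several depths of a tree.
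- Our lower bound hides a rough bump in a smooth instance, as do Locatelli and Carpentier (2018) and Gur et al. (2022). We then let the shift move mass onto the bump.

Section 2 gives the setup, Section 3 the results, and Section 4 the algorithms. Full proofs are in the appendices.

## 2. Setup

### 2.1 Bandits With Covariate-Shift

The policy knows a bound $T\ge4$ on the number of rounds and the number of arms, $2\le K\le T$. The pairs $(X_t,Y_t)\in[0,1]^D\times[0,1]^K$ are independent, and $X_t$ has law $P_t$. At round $t$ the policy sees $X_t$, chooses an arm $\pi_t$, possibly at random, and observes $Y_t^{\pi_t}$.

**Assumption 1 (Covariate shift).** The functions $f^i(x)=\mathbb E[Y^i_t\mid X_t=x]$ do not depend on $t$.

Unless stated otherwise, $P_t=P$ for $t\le n_P$ and $P_t=Q$ afterwards. Let $\Delta_i(x)=\max_jf^j(x)-f^i(x)$. For $n=n_P+n_Q\le T$ with $n_P\ge0$ and $n_Q\ge1$, the regret after the shift is

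$$
\mathbf R^Q_n=\sum_{t=n_P+1}^{n}\Delta_{\pi_t}(X_t).
$$

The policy knows neither $n_P$ nor $n_Q$.

### 2.2 Nonparametric Setting

A *cube* is a product of $D$ subintervals of $[0,1]$ of equal length.

**Definition 1.** Let $\beta\in(0,1]$, $\alpha\ge0$, $d\ge1$ and $\gamma\in[0,\infty]$. Fix constants $\lambda\ge1$ and $C_\alpha,C_d,C_\gamma>0$. The class $\mathcal C(\beta,\alpha,d,\gamma)$ consists of the instances with the following properties.

- *Smoothness.* $|f^i(x)-f^i(x')|\le\lambda\|x-x'\|_\infty^\beta$ for all $i,x,x'$.
- *Margin.* $Q(\exists i:\ 0<\Delta_i(X)\le\delta)\le C_\alpha\delta^\alpha$ for all $\delta>0$.
- *Box dimension.* At most $C_dr^{-d}$ dyadic cubes of side $r$ have positive $Q$-mass.
- *Transfer exponent.* $P(C)\ge C_\gamma r^\gamma Q(C)$ for every cube $C$ of side $r$. This is no condition when $\gamma=\infty$.

For $\beta=1$ this is the setting of Suk and Kpotufe.

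We write $A\lesssim B$ if $A\le C(\log T)^cB$. The constants $C,c$ may depend on $D$, on the parameters and constants of the class, and on the inputs $\beta_0,p$ below. They do not depend on $K,T,n_P,n_Q$.

## 3. Results Overview

Define

$$
\theta^*_\beta(e)=\frac{\beta(1+\alpha)}{\beta(2+\alpha)+e}.
$$

The *oracle rate* of $\mathcal C(\beta,\alpha,d,\gamma)$ is

$$
n_Q\min\big\{(K/n_P)^{\theta^*_\beta(d+\gamma)},\ (K/n_Q)^{\theta^*_\beta(d)}\big\}.
$$

In such minima, the first entry is omitted if $n_P=0$ or $\gamma=\infty$. For two arms and integer $d\le D$, even a policy that knows all parameters cannot beat this rate (Proposition 2).

**Adaptive Bandits.** Our policy takes a lower bound $\beta_0\in[0,1]$ on the smoothness and a lower bound $p\ge1$ on the dimension. The choice $(\beta_0,p)=(0,1)$ is always valid. Define

$$
\theta^{\rm aud}(e)=\frac{\beta_0(1+\alpha)+p}{\beta_0(2+\alpha)+p+e},
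\qquad
\theta(e)=\min\{\theta^*_\beta(e),\ \theta^{\rm aud}(e)\}.
$$

**Theorem 1.** *Run Algorithm 2 with inputs $K,T,\beta_0,p$. On every class $\mathcal C(\beta,\alpha,d,\gamma)$ with $\beta\ge\beta_0$ and $d\ge p$, and for all $n_P,n_Q$,*

$$
\mathbb E\,\mathbf R^Q_n\ \lesssim\ n_Q\min\Big\{(K/n_P)^{\theta(d+\gamma)},\ (K/n_Q)^{\theta(d)}\Big\}.
$$

Cross-multiplying shows that $\theta^{\rm aud}(e)\ge\theta^*_\beta(e)$ exactly when $(1+\alpha)(\beta-\beta_0)\le p(1+\beta/e)$. This gives the following.

**Corollary 1.** *The policy attains the oracle rate, up to logarithms, whenever*

$$
(1+\alpha)(\beta-\beta_0)\le p\Big(1+\frac{\beta}{d+\gamma}\Big). \tag{2}
$$

Three choices of the inputs are worth recording. None of them uses $\lambda$.

| Inputs $(\beta_0,p)$ | The oracle rate holds for |
|---|---|
| $(1,1)$ | $\beta=1$ and all $\alpha,d,\gamma$, which is (1) |
| $(0,1)$ | all $d,\gamma$ when $\beta(1+\alpha)\le1$; in particular all $\beta$ when $\alpha=0$ |
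| $(0,d)$ | all $\beta,\gamma$ when $\alpha\le d-1$ |

When (2) fails, the loss in the exponent is necessary.

**Theorem 2.** *Let $K=2$, $0<\beta_0\le\beta\le1$, $\alpha\ge0$ and $\gamma<\infty$. Let $1\le p\le d\le D$ with $d$ an integer. Consider policies, one for each $T$, that satisfy the following for all class constants and all $n_P,n_Q$.*

1. *They attain the oracle rate, up to logarithms, on $\mathcal C(\beta_0,\alpha,p,\gamma')$ for every $\gamma'<\infty$.*
2. *They satisfy $\mathbb E\,\mathbf R^Q_n\lesssim n_Q\min\{n_P^{-a_P},n_Q^{-a_Q}\}$ on $\mathcal C(\beta,\alpha,d,\gamma)$.*

*Then $a_P\le\theta(d+\gamma)$ and $a_Q\le\theta(d)$. The same holds with $\beta_0=0$ if condition 1 holds for all sufficiently small positive smoothness exponents.*

Our policy satisfies condition 1 by Corollary 1. So among policies that are minimax on the roughest classes, it has the best possible exponents on all the smoother ones.

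**Corollary 2 (Threshold for adaptation).** *Fix $K=2$, an integer $1\le d\le D$, $\alpha\ge0$ and $\beta_0\in[0,1]$. One policy can attain the oracle rate, up to logarithms, on $\mathcal C(\beta,\alpha,d,\gamma)$ for all positive $\beta\in[\beta_0,1]$ and all $\gamma$ if and only if*

$$
(1+\alpha)(1-\beta_0)\le d .
$$

*Proof.* If the inequality holds, apply Corollary 1 with $p=d$. Otherwise (2) fails for $p=d$, $\beta=1$ and large $\gamma$. Theorem 2 then gives $a_P<\theta_1^*(d+\gamma)$. ∎

**Remark 1 (The shift moves the threshold).** Take $\beta_0=0$ and $p=d$. With no shift ($n_P=0$), Theorem 1 gives the oracle rate for every $\beta\le1$ when $\alpha\le d$. With shifts, this is possible only when $\alpha\le d-1$.

**Remark 2 (Extensions).** Appendix B treats any number of shifts. Appendix D gives faster rates for nearly uniform $Q$.

**Remark 3 (Limits of the results).** Our power of $\log T$ is larger than that of Suk and Kpotufe, and we do not optimize the dependence on $\lambda$. When (2) fails, Theorem 2 matches the two exponents of Theorem 1 rather than its value at each pair $(n_P,n_Q)$. The bound on $a_P$ uses $n_Q=1$, so it concerns guarantees that, like the oracle rate and Theorem 1, have no additive term.

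## 4. Algorithms and Analysis Overview

### 4.1 Algorithm Overview

Let $L=\lceil\log_2T\rceil$, $r_j=4^{-j}$ and $\eta_j=r_j^p$. A *cell of depth $j$* is a set $C\times\{i\}$, where $C$ is a dyadic cube of side $r_j$ and $i$ is an arm.

The building block is a learner that receives a stream of points $(x,i)$, which we call *visits*. It may *query* the label of the current visit. It keeps an estimate $\hat g$ of the mean label, which during stage $j$ is constant on cells of depth $j$.

> **Algorithm 1: Learner with accuracy $\delta\le1$ and maximal depth $J\le L$**
>
> Set $\varepsilon=\delta/(100L)$, $m=\lceil20L/\varepsilon^2\rceil$ and $M_j=540L^2m/\eta_j$. Start in stage $0$ with $\hat g=0$.
>
> **Audits (regardless of the stage).** Each visit is *marked at depth $j$* with probability $\eta_j/m$, independently over visits and over $0\le j\le J$. For each cell of depth $j$, query the $m$ consecutive visits to it that begin with its first visit marked at depth $j$. Store their mean as the cell's *audit value*.
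>
> **Stage $j$.**
>
> 1. At the start, give each depth-$j$ cell $A$ the *excess* $\operatorname{ex}(A)=(N(A)-2jm)_+$, where $N(A)$ counts its visits so far. Draw $U_A$ uniformly from $\{0,\dots,\lfloor\operatorname{ex}(A)/(6L)\rfloor\}$. Set the *charge* to $0$.
> 2. The *test window* of $A$ consists of its visits numbered $U_A+1,\dots,U_A+m$ within this stage. Query these visits.
> 3. Suppose the window completes with mean $v$ and $|v-\hat g(A)|>4j\varepsilon$. Add $\operatorname{ex}(A)$ to the charge. If the charge is still at most $M_j$, replace $\hat g$ by $v$ on $A$.
> 4. Consider a visit of this stage, outside the test windows, that is marked at some depth $j'>j$. It becomes a *strike* once the audit value of its depth-$j'$ cell is available, provided that value differs by more than $(4j+2)\varepsilon$ from the estimate in force at that visit.
> 5. If $j<J$, begin stage $j+1$ as soon as the charge exceeds $M_j$ or this stage has $60L$ strikes. Keep $\hat g$ and drop unfinished tests.

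A new stage inherits the old estimate, so earlier experience is kept. The delays $U_A$ spread out its queries. The charge limits how much earlier experience a stage can overwrite.

> **Algorithm 2: Adaptive Bandits**
>
> For $0\le\ell\le L$ let $\delta_\ell=2^{-\ell}$ and $\varepsilon_\ell=\delta_\ell/(100L)$. Let $J_\ell$ be the least $j\le L$ with $Lr_j^{\beta_0}\le\varepsilon_\ell$, or $L$ if there is none. For each *level* $\ell<L$, run a separate copy of Algorithm 1 with parameters $(\delta_\ell,J_\ell)$. Write $\hat f^i_\ell(x)$ for its current estimate at $(x,i)$.
>
> At round $t$, with $x=X_t$:
>
> 1. Set $I_0=[K]$ and, for $\ell<L$,
> $$I_{\ell+1}=\Big\{i\in I_\ell:\ \hat f^i_\ell(x)\ge\max_{i'\in I_\ell}\hat f^{i'}_\ell(x)-\tfrac38\delta_\ell\Big\}.$$
> The *rank* of arm $i$ is the largest $\ell$ with $i\in I_\ell$.
> 2. Draw $\ell_t\in\{0,\dots,L-1\}$, $i_t\in[K]$ and $u_t\in[0,1]$, uniformly and independently.
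> 3. If $u_t\le1/\big((\ell_t-\operatorname{rank}(i_t))_+\big)!$, pass $(x,i_t)$ to learner $\ell_t$. If it queries, play $i_t$ and give it the reward as the label.
> 4. If no query was made, play the first arm of $I_L$.

### 4.2 Outline for the Proof of Theorem 1

**• Estimates settle.** Consider a depth at which the rewards are nearly constant on cells. Lemma 1 bounds the number of visits that these cells receive before the *last* time their estimates are wrong. Lemma 2 converts this into a bound on the past probability mass of the region where an estimate is currently wrong. The transfer exponent then bounds the $Q$-mass of that region.

**• Queries are spread out.** Lemma 1 also bounds the probability of a query at each single visit, in terms of the number of earlier visits.

**• Bad arms are rarely queried.** The factorial in step 3 decays faster than any geometric sequence, which handles every $\alpha$ at once. Its consecutive ratios are only of order $L$, so a borderline arm whose rank fluctuates costs only logarithmic factors.

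**• Balancing.** Proposition 1 combines these facts into a bound on the regret of one round. Estimation at the right scale gives the exponent $\theta^*_\beta$. Audits at finer scales give $\theta^{\rm aud}$.

## Appendix A. Proof of Theorem 1

### A.1 Analysis of the Learner

"Time $s$" means the moment after the $s$-th visit has been processed. We write $N_s(B)$ for the number of visits to $B$ by time $s$.

**Lemma 1.** *Run Algorithm 1 on a fixed stream of at most $T$ points $z_s$, with independent labels in $[0,1]$ of means $g(z_s)$. Suppose that, for some $j^*\le J$, the function $g$ varies by at most $\varepsilon$ on each cell $B$ of depth $j^*$. Let $\omega(B)$ be the largest value of $N_s(B)$ over times $s$ at which $\sup_B|\hat g-g|>\delta/16$, or $0$ if there is no such time.*

*(a) With probability at least $1-T^{-7}$, the learner never passes stage $j^*$ and*

$$
\sum_B(\omega(B)-3Lm)_+\le2M_{j^*}.
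$$

*(b) Fix a visit, and let $N^{(j)}$ be the number of earlier visits to its cell of depth $j$. The probability that this visit is queried is at most*

$$
T^{-7}+(L+1)\min\Big\{1,\frac{14Lm}{N^{(j^*)}}\Big\}+\sum_{j=0}^{J}\min\Big\{\eta_j,\frac{2m}{N^{(j)}}\Big\}.
$$

*Proof of (a).* Throughout, $B$ denotes a cell of depth $j^*$, and $g_B$ is the midpoint of the range of $g$ on $B$.

There are at most $(L+1)T$ runs of $m$ consecutive visits to a cell. By Hoeffding's inequality, outside an event of probability $2(L+1)Te^{-10L}$, each run has label mean within $\varepsilon/2$ of its expectation. Assume this from now on. Every test mean or audit value of a cell contained in $B$ is then within $\varepsilon$ of $g_B$.

Up to and including stage $j^*$, the estimate is constant on each $B$. Call $B$ *suspect* when $|\hat g(B)-g_B|>(4j^*-1)\varepsilon$. Let $s_j$ be the time at which stage $j$ starts, or the end of the stream if it never starts.

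**Step 1: strikes end a coarse stage.** Fix $j<j^*$. Call a visit to $B$ in stage $j$ *exposed* if it lies outside the test windows and $B$ is suspect just before it. Say that it *matures* at the $m$-th later visit to $B$.

Suppose an exposed visit is marked at depth $j^*$. By the time it matures, the audit value of $B$ is available. That value differs from the estimate at the visit by more than $(4j^*-2)\varepsilon\ge(4j+2)\varepsilon$. So the visit is a strike by then, unless the stage has already ended.

Let $V_j(B)$ count the exposed visits to $B$ that mature within stage $j$. Put $V=\lceil120Lm/\eta_{j^*}\rceil$. We claim that, with probability at least $1-e^{-10L}$,

$$
\sum_BV_j(B)\le V. \tag{3}
$$

Condition on all labels, on the history up to $s_j$, and on the delays of stage $j$. Later marks affect this stage's estimates only by ending the stage. So consider the run of stage $j$ in which strikes are ignored. Its exposed visits and their maturity times, which are distinct, are now fixed.

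If fewer than $V$ of them mature, (3) holds. Otherwise consider the first $V$ to mature. The number of these marked at depth $j^*$ is binomial with mean at least $120L$. By a Chernoff bound it is at least $60L$ with probability at least $1-e^{-15L}$. In that case the real stage ends by the $V$-th maturity time, which proves the claim. Assume (3) for all $j<j^*$.

**Step 2: a potential.** For $j\le j^*$ define

$$
\phi_j(B)=\max\{(N_s(B)-2jm)_+:\ s\le s_j,\ B\text{ is suspect at time }s\},
$$

with $\max\emptyset=0$. Thus $\phi_0=0$.

Fix $j<j^*$ and let $A\supset B$ be the cell of depth $j$. If stage $j$ replaces the estimate on $A$, say at time $s'$, put $c_j(B)=(N_{s'}(B)-(2j+1)m)_+$. Otherwise put $c_j(B)=0$.

Suppose $B$ is suspect at a time $s\in(s_j,s_{j+1}]$. There are two cases.

- Stage $j$ has made no replacement on $A$ by time $s$. Then $B$ is suspect throughout $[s_j,s]$. Of its visits in $(s_j,s]$, at most $m$ lie in the test window, and at most $m$ others have not matured. So $N_s(B)\le N_{s_j}(B)+2m+V_j(B)$.
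- A replacement was made at a time $s'\le s$. Then all visits to $B$ in $(s',s]$ are exposed. So $N_s(B)\le N_{s'}(B)+m+V_j(B)$.

It follows that

$$
\phi_{j+1}(B)\le\phi_j(B)+c_j(B)+V_j(B).
$$

At a replacement we have $N_{s'}(A)=N_{s_j}(A)+U_A+m$. Hence

$$
\sum_{B\subset A}c_j(B)\le(N_{s'}(A)-(2j+1)m)_+\le\operatorname{ex}(A)+U_A\le2\operatorname{ex}(A).
$$

The replaced cells have total excess at most $M_j$, so $\sum_Bc_j(B)\le2M_j$. Since $p\ge1$, we have $M_j\le M_{j+1}/4$. Also $LV\le M_{j^*}/3$. Therefore

$$
\sum_B\phi_{j^*}(B)\le2\sum_{j<j^*}M_j+LV\le M_{j^*}. \tag{4}
$$

**Step 3: stage $j^*$ does not end.** Suppose this stage is reached. If $B$ is not suspect at its start, all test means and audit values within $B$ are within $4j^*\varepsilon$ of $\hat g(B)$. Such a cell causes no charge, replacement or strike.

If $B$ is suspect at the start, then $\operatorname{ex}(B)\le\phi_{j^*}(B)$. By (4), the charge never exceeds $M_{j^*}$, so every proposed replacement is made. After its test, $B$ therefore satisfies

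$$
|\hat g(B)-g_B|\le(4j^*+1)\varepsilon, \tag{5}
$$

and its later visits cannot be strikes.

Strikes can thus come only from the first $U_B$ visits to the initially suspect cells. By (4) there are at most $M_{j^*}/(6L)=90Lm/\eta_{j^*}$ such visits, and they are fixed under the conditioning of Step 1. Each is marked at some depth above $j^*$ with probability at most $\eta_{j^*}/(3m)$. The expected number marked is at most $30L$. So with probability at least $1-e^{-10L}$, fewer than $60L$ are marked, and the stage does not end.

**Step 4: conclusion.** Inequality (5) implies $\sup_B|\hat g-g|\le6L\varepsilon\le\delta/16$. Before stage $j^*$, (5) can fail only while $B$ is suspect. During stage $j^*$, it can fail only if $B$ was initially suspect and its test is unfinished. Hence

$$
(\omega(B)-(2j^*+1)m)_+\le2\phi_{j^*}(B),
$$

and (4) gives the stated bound. The total failure probability is at most $(L+1)(2T+1)e^{-10L}\le T^{-7}$.

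*Proof of (b).* Write $N=N^{(j)}$. The visit is queried by the depth-$j$ audit only if the first mark in its cell falls on this visit or on one of the preceding $m-1$. This has probability at most $\eta_j(1-\eta_j/m)^{(N-m+1)_+}$, which is at most $\eta_j$. For $N\ge2m$ it is also at most $\eta_j\exp(-\eta_jN/(2m))\le2m/N$.

For the test of stage $j\le j^*$, condition on the history up to the start of that stage. Let $A$ be the depth-$j$ cell of the visit and $u=\lfloor\operatorname{ex}(A)/(6L)\rfloor$. The visit lies in the test window with probability at most $m/(u+1)$. It can do so only if

$$
N\le2jm+\operatorname{ex}(A)+u+m\le3Lm+7L(u+1).
$$

For $N\ge6Lm$ this forces $u+1\ge N/(14L)$. So the probability is always at most $\min\{1,14Lm/N\}$, and $N\ge N^{(j^*)}$. By (a), later stages occur with probability at most $T^{-7}$. ∎

### A.2 From Visit Counts to Probability Mass

We may assume $\lambda\le L$. Otherwise $T$ is bounded in terms of $\lambda$, and Theorem 1 is trivial.

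In this subsection and the next, the laws $P_s$ are arbitrary. Fix a round $t$ and write $Q=P_t$. For an interval $I$ of rounds, let $\nu_I=\sum_{s\in I,\,s<t}P_s$, and put $\nu=\nu_{[1,t)}$. Define

$$
\kappa(r)=\max\{Q(C)/\nu(C):\ C\text{ dyadic of side }r,\ Q(C)>0\}\in[1/T,\infty].
$$

Let $j_\ell$ be the least $j$ with $\lambda r_j^\beta\le\varepsilon_\ell$, and put $\rho_\ell=r_{j_\ell}$. Both $j_\ell$ and $J_\ell$ are nondecreasing in $\ell$. If $j_\ell\le L$, then $j_\ell\le J_\ell$, because $\beta\ge\beta_0$ and $\lambda\le L$. On a cube of side $\rho_\ell$, each $\Delta_i$ varies by at most $\delta_\ell/4$.

For $k<L$ define

$$
A_{k,i}=\{x:\ \delta_{k+1}<\Delta_i(x)\le\delta_k\},\qquad A_k=\bigcup_iA_{k,i}.
$$

Let $\mathcal S_k(r)$ be the set of dyadic cubes $C$ of side $r$ with $Q(C\cap A_k)>0$. Its size $G_k(r)$ does not decrease as $r$ decreases.

**Applying Lemma 1.** Let $\mathcal G_\ell$ be generated by all contexts, all triples $(\ell_s,i_s,u_s)$, the internal randomness of the learners below $\ell$, and the reward vectors of the rounds with $\ell_s<\ell$.

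Whether a point is passed to learner $\ell$ depends on the estimates of the learners below $\ell$ only. By induction on $\ell$, its stream is $\mathcal G_\ell$-measurable. Given $\mathcal G_\ell$, its labels $Y_s^{i_s}$ are independent with means $f^{i_s}(X_s)$. So when $j_\ell\le L$, Lemma 1 applies conditionally on $\mathcal G_\ell$, with $g(x,i)=f^i(x)$ and $j^*=j_\ell$.

**A good event.** Take a dyadic cube $C$ of side $r_j$ with $j\le L$, an arm $i$, a level $\ell$, an integer $0\le a\le L+1$ and an interval $I\subset[1,t)$. Let $Z$ count the rounds $s\in I$ with $X_s\in C$, $(\ell_s,i_s)=(\ell,i)$ and $u_s\le1/a!$. This is a sum of independent indicators with mean $\nu_I(C)/(KL\,a!)$.

There are $T^{O(D)}$ such choices. By Chernoff's bound there is a constant $c_D$ such that, with probability at least $1-T^{-4}$, all of them satisfy

$$
\nu_I(C)\le KL\,a!\,(2Z+c_DL). \tag{6}
$$

Let $\mathcal E$ be the event that (6) holds and that the conclusion of Lemma 1(a) holds, on the stream before round $t$, for every learner with $j_\ell\le L$. It is determined before round $t$, and $\mathbb P(\mathcal E^c)\le T^{-3}$.

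**Justifying eliminations.** Let $B$ be the dyadic cube of side $\rho_\ell$ containing $x$. Call level $\ell$ *accurate* at $x$ in round $s$ if, at the start of that round, $\sup_B|\hat f^i_\ell-f^i|\le\delta_\ell/16$ for every arm with $\inf_B\Delta_i\le\delta_\ell$. If all levels below $\ell$ are accurate at $x$, then

$$
\{i:\Delta_i(x)\le\delta_\ell/2\}\subset I_\ell\subset\{i:\Delta_i(x)\le\delta_\ell\}. \tag{7}
$$

This is clear for $\ell=0$. Suppose (7) holds and level $\ell$ is accurate. Then $I_\ell$ contains a best arm, and the estimated gaps within $I_\ell$ are off by at most $\delta_\ell/8$. So arms with gap at most $\delta_\ell/4$ are kept, and kept arms have gap at most $\delta_\ell/2$. This is (7) for $\ell+1$.

Let $\sigma_\ell(x)$ be the least $s\in\{1,\dots,t+1\}$ such that levels $0,\dots,\ell$ are accurate at $x$ in all rounds from $s$ to $t$. It is constant on dyadic cubes of side $\rho_\ell$ and is determined before round $t$. Put $\sigma_{-1}=1$.

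**Lemma 2.** *If $j_k\le L$, then on $\mathcal E$,*

$$
W_k:=\sum_{B\in\mathcal S_k(\rho_k)}\nu_{[1,\sigma_k(B))}(B)\ \lesssim\ K\delta_k^{-2}\big(G_k(\rho_k)+\rho_k^{-p}\big).
$$

*Proof.* For $\ell\le k$ put $w_\ell=\sum_{B\in\mathcal S_k(\rho_\ell)}\nu_{[1,\sigma_\ell(B))}(B)$, and put $w_{-1}=0$.

Take $B\in\mathcal S_k(\rho_\ell)$ with $\sigma_\ell(B)>\sigma_{\ell-1}(B)$. In round $\sigma_\ell(B)-1$, level $\ell$ is inaccurate on $B$ because of some arm $i_B$. This arm has gap at most $2\delta_\ell$ throughout $B$. By (7), its rank on $B$ is at least $\ell-2$ from round $\sigma_{\ell-1}(B)$ onwards.

Let $I=[\sigma_{\ell-1}(B),\sigma_\ell(B)-1)$. Every round $s\in I$ with $X_s\in B$, $(\ell_s,i_s)=(\ell,i_B)$ and $u_s\le1/2$ is passed to learner $\ell$. There are at most $\omega(B\times\{i_B\})$ such rounds, by the definition of $\omega$. So (6) gives

$$
\nu_{[1,\sigma_\ell(B))}(B)\le\nu_{[1,\sigma_{\ell-1}(B))}(B)+1+2KL\big(2\omega(B\times\{i_B\})+c_DL\big).
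$$

For $\ell\ge1$, each cube of $\mathcal S_k(\rho_\ell)$ lies in a cube of $\mathcal S_k(\rho_{\ell-1})$. Summing over $B$ and using Lemma 1(a),

$$
w_\ell-w_{\ell-1}\lesssim K\delta_\ell^{-2}\big(G_k(\rho_\ell)+\rho_\ell^{-p}\big).
$$

Now sum over $\ell\le k$. ∎

### A.3 Expected Regret at Time $t$

For a level $h$, define the set of pairs

$$
\mathcal R_h=\{(\rho_h,1)\}\cup\{(r_j,\eta_j):\ j_h<j\le J_h\}.
$$

**Proposition 1.** *Suppose the smoothness condition holds with $\beta\ge\beta_0$. For arbitrary laws $P_1,\dots,P_t$,*

$$
\mathbb E\,\Delta_{\pi_t}(X_t)\lesssim\frac1T+\max_{0\le k\le h<L}\ \max_{(r,\eta)\in\mathcal R_h}\delta_k\,\Gamma_{k,h}(r,\eta),
$$

*where*

$$
\Gamma_{k,h}(r,\eta)=\min\Big\{\frac{\eta\,Q(A_k)}{(h-k)!},\ K\delta_h^{-2}\big(G_k(r)+r^{-p}\big)\kappa(r)\Big\}.
$$

*Proof.* Gaps of size at most $\delta_L$ contribute at most $1/T$. Fix $k<L$. We bound the probability that $X_t\in A_{k,\pi_t}$, an event on which the regret is at most $\delta_k$.

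Note first that if $j_h>L$, then $\rho_h^{-p}\kappa(\rho_h)\ge1$, and so

$$
\Gamma_{k,h}(\rho_h,1)=Q(A_k)/(h-k)!. \tag{8}
$$

*Case 1: the played arm has rank above $k$.* This event has probability at most $Q(A_k)$. By (7), it forces $\sigma_k(X_t)=t+1$. If $j_k\le L$, its probability given the past is therefore at most $\kappa(\rho_k)W_k$. By Lemma 2, or by (8) when $j_k>L$, its probability is $\lesssim\Gamma_{k,k}(\rho_k,1)+T^{-3}$.

*Case 2: the played arm has rank at most $k$.* The arm is not in $I_L$, so some learner $\ell$ queried it. Fix $\ell$, and put $h=\max\{k,\ell\}$ and $a=h-k$. The event requires $u_t\le1/a!$, so its probability is at most $Q(A_k)/a!$. By (8), we may assume $j_h\le L$.

Let $N(C,i)$ be the number of visits to $C\times\{i\}$ that learner $\ell$ received before round $t$. Let $C_r(x)$ be the dyadic cube of side $r$ containing $x$. Apply Lemma 1(b) given $\mathcal G_\ell$. Counts at depths up to $j_h$ are at least the count at depth $j_h$. Also $j_\ell\le j_h$, $J_\ell\le J_h$ and $m\lesssim\delta_h^{-2}$. Finally, $(X_t,\ell_t,i_t,u_t)$ is independent of the past. So the probability of the event is

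$$
\lesssim T^{-7}+\sum_{(r,\eta)\in\mathcal R_h}\ \frac1K\sum_{i=1}^K\ \mathbb E\left[\frac1{a!}\int_{A_{k,i}}\min\Big\{\eta,\frac{\delta_h^{-2}}{N(C_r(x),i)}\Big\}\,dQ(x)\right]. \tag{9}
$$

The bracket is at most $\eta\,Q(A_k)/a!$, which is the first entry of $\Gamma_{k,h}(r,\eta)$.

For the second entry, take a dyadic cube $C$ of side $r\le\rho_k$ with $Q(C\cap A_{k,i})>0$. It lies in a cube of $\mathcal S_k(\rho_k)$, and $\Delta_i\le2\delta_k$ on $C$. By (7), arm $i$ has rank at least $k-2$ on $C$ from round $\sigma_k(C)$ onwards. From then on, every round with $X_s\in C$, $(\ell_s,i_s)=(\ell,i)$ and $u_s\le1/(a+2)!$ is passed to learner $\ell$. On $\mathcal E$, (6) gives

$$
\nu(C)\le\nu_{[1,\sigma_k(C))}(C)+KL\,(a+2)!\,\big(2N(C,i)+c_DL\big).
$$

Multiply by $\min\{1,\delta_h^{-2}/N(C,i)\}$ and sum over these cubes. Using $Q(C)\le\kappa(r)\nu(C)$ and $(a+2)!\le(L+1)^2a!$, the bracket in (9) is, on $\mathcal E$,

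$$
\lesssim\kappa(r)\big(W_k+K\delta_h^{-2}G_k(r)\big)\lesssim K\delta_h^{-2}\big(G_k(r)+r^{-p}\big)\kappa(r).
$$

The last step is Lemma 2. Hence (9) is $\lesssim T^{-3}+\max_{\mathcal R_h}\Gamma_{k,h}$. Summing over the at most $L^2$ pairs $(k,\ell)$ completes the proof. ∎

### A.4 Balancing the Terms and Summing over $t$

Return to a single shift. Let $t>n_P$ and $\tau=t-1-n_P$. For a cube $C$ of side $r$,

$$
\nu(C)\ge(C_\gamma n_Pr^\gamma+\tau)\,Q(C).
$$

Also $G_k(r)+r^{-p}\le(C_d+1)r^{-d}$, since $p\le d$. So $(G_k(r)+r^{-p})\kappa(r)\lesssim r^{-e}/N$ for each of the two choices

$$
(N,e)=(n_P,\ d+\gamma),\qquad(N,e)=(\tau,\ d).
$$

We omit the first choice if $\gamma=\infty$. Fix one choice. We claim that

$$
\mathbb E\,\Delta_{\pi_t}(X_t)\lesssim(K/N)^{\theta(e)}. \tag{10}
$$

This is trivial for $N<K$, so let $N\ge K$. Write $a=h-k$, so that $\delta_k=2^a\delta_h$. The margin condition gives $Q(A_k)\le C_\alpha\delta_k^\alpha$. For a fixed $\vartheta\in(0,1)$, the inequality $\min\{x,y\}\le x^{1-\vartheta}y^\vartheta$ yields

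$$
\delta_k\Gamma_{k,h}(r,\eta)\lesssim\frac{2^{a(1+\alpha)}}{(a!)^{1-\vartheta}}\ \big(\delta_h^{1+\alpha}\eta\big)^{1-\vartheta}\big(\delta_h^{-1}r^{-e}\big)^{\vartheta}\ (K/N)^\vartheta. \tag{11}
$$

The first factor is bounded uniformly in $a$.

*The pair $(\rho_h,1)$.* Take $\vartheta=\theta^*_\beta(e)$. Minimality of $j_h$ gives $\rho_h^{-1}\lesssim\delta_h^{-1/\beta}$. The resulting power of $\delta_h$ is $(1+\alpha)(1-\vartheta)-\vartheta(1+e/\beta)=0$. So (11) is $\lesssim(K/N)^{\theta^*_\beta(e)}$.

*The pairs $(r_j,r_j^p)$ with $j_h<j\le J_h$.* Take $\vartheta=\theta^{\rm aud}(e)$. The two middle factors of (11) then multiply to

$$
\big(\delta_h/r_j^{\beta_0}\big)^{u},\qquad u=\frac{(1+\alpha)e-p}{\beta_0(2+\alpha)+p+e}\ge0 .
$$

Since $1\le j\le J_h$, we have $Lr_{j-1}^{\beta_0}>\varepsilon_h$, and hence $\delta_h\le400L^2r_j^{\beta_0}$. So (11) is $\lesssim(K/N)^{\theta^{\rm aud}(e)}$.

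As $1/T\le K/N\le1$, Proposition 1 now gives (10).

Finally, sum (10) over the $n_Q$ rounds after the shift. The first choice gives $n_Q(K/n_P)^{\theta(d+\gamma)}$. Because $\theta(d)<1$, the second gives

$$
1+\sum_{\tau=1}^{n_Q-1}(K/\tau)^{\theta(d)}\lesssim n_Q(K/n_Q)^{\theta(d)}.
$$

This proves Theorem 1. ∎

## Appendix B. Multiple Shifts

**Theorem 3.** *Let the first $n_P$ rounds consist of any number of phases, of lengths $n_1,n_2,\dots$. Suppose phase $s$ has transfer exponent $\gamma_s$ with respect to $Q$, with a common constant $C_\gamma$. Then Theorem 1 holds with $\gamma$ replaced by $\bar\gamma=\sum_sn_s\gamma_s/n_P$.*

*Proof.* As in Suk and Kpotufe (2021), Jensen's inequality gives $\sum_sn_sr^{\gamma_s}\ge n_Pr^{\bar\gamma}$. Hence $\nu(C)\ge(C_\gamma n_Pr^{\bar\gamma}+\tau)Q(C)$. Proposition 1 allows arbitrary past laws, so Section A.4 applies unchanged. ∎

## Appendix C. Lower Bounds

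Here $K=2$, $\gamma<\infty$, and $d\le D$ is an integer. Arm 1 always pays $1/2$, and arm 2 pays a Bernoulli reward. The letter $c$ denotes positive constants that depend only on the class parameters.

**The construction.** Identify $[0,1]^d$ with $[0,1]^d\times\{0\}^{D-d}$. Let $r\le1/2$ be a power of two, let $0<\Delta\le1/16$, and put $w=\Delta^\alpha/3$. Define:

- $G$, the centres of the $(2r)^{-d}$ cubes of side $r$ that tile $[0,1/2]^d$;
- $H=r\mathbb Z^d\cap[0,1]^d$, which has at most $(2/r)^d$ points;
- $x_0=(1,0,\dots,0)$.

Write $\mathsf U_S$ for the uniform law on a finite set $S$. For $z\in G$ put

$$
\begin{aligned}
P&=wr^\gamma\,\mathsf U_G+w\,\mathsf U_H+(1-w-wr^\gamma)\,\mathsf U_{\{x_0\}},\\
Q_G&=w\,\mathsf U_G+(1-w)\,\mathsf U_{\{x_0\}},\\
Q_z&=w\,\mathsf U_{\{z\}}+(1-w)\,\mathsf U_{\{x_0\}}.
\end{aligned}
$$

The laws $P$ and $Q_G$ have box dimension $d$. The law $Q_z$ has two atoms, so it has box dimension $p$.

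**Lemma 3.** *The pair $(P,Q_G)$ has transfer exponent $\gamma$, and $(P,Q_z)$ has transfer exponent $d+\gamma$. The constants do not depend on $r,\Delta,z$.*

*Proof.* Let $C$ be a cube of side $\rho$. If $x_0\in C$, then $P(C)\ge1/3$. So assume that $x_0\notin C$ and that $C$ meets $G$.

If $\rho<2r$, use $P(C)\ge r^\gamma Q_G(C)$ and $P(C)\ge r^{d+\gamma}Q_z(C)$.

If $\rho\ge2r$, then $C$ contains at least $(\rho/2r)^d$ points of $H$ and at most $(2\rho/r)^d$ points of $G$. So $P(C)\ge w(\rho/4)^d$, while $Q_G(C)\le w(4\rho)^d$ and $Q_z(C)\le w$. ∎

Let $b_z(x)=(1-2\|x-z\|_\infty/r)_+$. These bumps are positive on disjoint sets and vanish on $H$. Any sum $\sum_zs_zb_z$ with $|s_z|\le1$ is $\beta$-Hölder with constant $2r^{-\beta}$, for every $\beta\le1$. The Kullback–Leibler divergence between Bernoulli laws with means $1/2\pm\Delta$ is at most $17\Delta^2$.

The next bound is the bandit form of the classification bound of Kpotufe and Martinet (2021). We include the standard argument.

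**Proposition 2.** *For suitable class constants, every policy and all $n_P,n_Q$ satisfy*

$$
\sup_{\mathcal C(\beta,\alpha,d,\gamma)}\mathbb E\,\mathbf R^Q_n\ge c\,n_Q\min\big\{n_P^{-\theta^*_\beta(d+\gamma)},\ n_Q^{-\theta^*_\beta(d)}\big\}.
$$

*Proof.* Take $\Delta=r^\beta/16$, the pair $(P,Q_G)$, and $f^2=1/2+\Delta\sum_zs_zb_z$ with independent uniform signs $s_z$. These instances lie in the class. Flipping one sign changes the law of the trajectory by a divergence of at most

$$
17\Delta^2(n_Pr^\gamma+n_Q)\,w\,(2r)^d.
$$

Choose the largest admissible $r$ for which this is at most $1/2$. By Pinsker's inequality, when the policy is shown $z$ it errs with probability at least $1/4$ on average over the signs. So each round after the shift has average regret at least $w\Delta/4=c\,r^{\beta(1+\alpha)}$. The choice of $r$ gives

$$
r\ge c\min\big\{n_P^{-1/(\beta(2+\alpha)+d+\gamma)},\ n_Q^{-1/(\beta(2+\alpha)+d)}\big\},
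$$

and the claim follows. ∎

**Proof of Theorem 2.** Proposition 2, with $n_Q=1$ and then with $n_P=0$, gives $a_P\le\theta^*_\beta(d+\gamma)$ and $a_Q\le\theta^*_\beta(d)$. It remains to prove the bounds by $\theta^{\rm aud}$. We take $\beta_0>0$; the case $\beta_0=0$ follows by letting $\beta_0\downarrow0$.

Fix $\xi>0$ and let $r\to0$. Put

$$
e=d+\gamma,\quad s=\beta_0(2+\alpha)+p+e,\quad\Delta=r^{\beta_0}/16,\quad N=\lceil r^{-s(1+\xi)}\rceil,\quad T=2N.
$$

Define the mean of arm 2 by

$$
f_0(x)=\tfrac12-\Delta-\tfrac14\big(x_1-\tfrac12\big)_+\qquad\text{or}\qquad f_z=f_0+2\Delta b_z .
$$

The function $f_0$ is Hölder with constant $1$ for every exponent at most $1$, and $f_z$ is $\beta_0$-Hölder with constant $1$. Under each of our laws, the gap at $x_0$ is at least $1/8$. The other atoms have gap at least $\Delta$ and total mass at most $\Delta^\alpha$. So the margin condition holds with $C_\alpha=8^\alpha$.

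**Step 1: every point of $G$ must be explored before the shift.** By Lemma 3, both $(f_0,P,Q_z)$ and $(f_z,P,Q_z)$ lie in $\mathcal C(\beta_0,\alpha,p,e)$. Take $n_P=N$ and $n_Q=v:=\lceil\Delta^{-\alpha-3/2}\rceil$, which is at most $N$ for small $r$. By condition 1, both instances have regret

$$
\lesssim vN^{-\beta_0(1+\alpha)/s}\le v\,r^{\beta_0(1+\alpha)(1+\xi)}.
$$

Even with the logarithmic factor, this is $o(vw\Delta)$, uniformly in $z$.

The two instances have opposite best arms at $z$, with gap $\Delta$. After the shift, each context equals $z$ with probability $w$, independently of the past. So the two regrets sum to at least $vw\Delta(1-\mathrm{TV})$, where $\mathrm{TV}$ is the total variation distance between the two laws of the trajectory. Hence $\mathrm{TV}\to1$. By Pinsker's inequality, the divergence is at least $1$ for small $r$.

Let $N_z$ count the pulls of arm 2 at $z$ in the first $N$ rounds. Let $\mathbb E_0$ denote expectation under $(f_0,P)$, which for these rounds does not depend on the target law. The chain rule for the divergence gives

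$$
1\le17\Delta^2\big(\mathbb E_0N_z+vw\big).
$$

Since $\Delta^2vw\to0$, we obtain $\mathbb E_0N_z\ge\Delta^{-2}/20$ for all $z\in G$ and all small $r$.

**Step 2: this exploration is costly on smooth instances.** Under $(f_0,P)$, let $q_t$ be the probability of pulling arm 2 at round $t$ given $X_t\in G$. Then $\sum_z\mathbb E_0N_z=wr^\gamma\sum_{t\le N}q_t$. Since $1-\theta^{\rm aud}(e)=(\beta_0+e)/s$, Step 1 gives

$$
\sum_{t\le N}w\Delta\,q_t\ \ge\ c\,r^{-(\beta_0+e)}\ \ge\ c\,N^{(1-\theta^{\rm aud}(e))/(1+\xi)}. \tag{12}
$$

The instance $(f_0,P,Q_G)$ lies in $\mathcal C(\beta,\alpha,d,\gamma)$. With $n_P=t-1$ and $n_Q=1$, its regret is at least $w\Delta q_t$, because the policy does not know the change point. By condition 2, the left side of (12) is $\lesssim N^{(1-a_P)_+}$. Letting $r\to0$ and then $\xi\to0$ gives $a_P\le\theta^{\rm aud}(d+\gamma)$.

Finally, repeat the construction with $0$ in place of $\gamma$, so that $e=d$. The stationary instance $(f_0,P,P)$ lies in $\mathcal C(\beta,\alpha,d,\gamma)$. With $n_P=0$ and $n_Q=N$, its regret is at least the left side of (12). By condition 2 that regret is $\lesssim N^{1-a_Q}$. Hence $a_Q\le\theta^{\rm aud}(d)$. ∎

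## Appendix D. Bounded Mass Assumption

**Theorem 4.** *In addition to Definition 1, suppose that every dyadic cube of side $r$ with positive $Q$-mass has mass at least $c_Qr^d$. Run Algorithm 2 with $\beta_0=0$ and $1\le p\le d-\alpha\beta$. Then the bound of Theorem 1 holds, with constants also depending on $c_Q$, when $\theta(e)$ is replaced by*

$$
\tilde\theta(e)=\min\Big\{\frac{\beta(1+\alpha)}{2\beta+e},\ \frac p{p+e}\Big\}.
$$

*Proof.* Let $r\le\rho_k$. On each cube of $\mathcal S_k(r)$, some arm has gap in $(\delta_k/4,2\delta_k]$ throughout. The margin and mass conditions give $G_k(r)\lesssim\delta_k^\alpha r^{-d}$. Also $r^{-p}\le r^{\alpha\beta-d}\le\delta_k^\alpha r^{-d}$.

Take $(N,e)$ as in Section A.4 and $\vartheta=\tilde\theta(e)$. In place of (11) we obtain

$$
\delta_k\Gamma_{k,h}(r,\eta)\lesssim\delta_h^{1+\alpha-2\vartheta}\,\eta^{1-\vartheta}\,r^{-e\vartheta}\,(K/N)^\vartheta .
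$$

For the pair $(\rho_h,1)$, the power of $\delta_h$ is $1+\alpha-\vartheta(2+e/\beta)\ge0$. For the other pairs, $1+\alpha-2\vartheta\ge0$ and $p(1-\vartheta)-e\vartheta\ge0$. So every term is $\lesssim(K/N)^\vartheta$. Sum over $t$ as before. ∎

For example, let $d\ge3$, $\alpha\beta\le1$ and $p=d-1$. Then $p\ge2$ and $e\ge p$, so

$$
\beta(1+\alpha)(p+e)\le(1+\beta)(p+e)\le p(2\beta+e).
$$

Hence $\tilde\theta(e)=\beta(1+\alpha)/(2\beta+e)$. These are the exponents of Cai, Cai and Li (2024), obtained here in the interactive setting without self-similarity and without knowing the change point.
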